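# The Limits of Lifted Inference with Negation: A Tractable CNF Query on Which Lift$^{\mathrm R}$ Always Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the completeness of lifted inference for asymmetric weighted first-order model counting. Gribkoff, Van den Broeck and Suciu (2014) conjectured that their algorithm Lift$^{\mathrm R}$ fails on a CNF query only if the query is #P-hard. We show that the conjecture is false unless FP = #P. First, we construct a CNF query over twelve binary symbols whose grounding has a linear-size d-DNNF, so that its probability is computable in PTIME. Second, we prove unconditionally that Lift$^{\mathrm R}$ fails on this query, even if it may split into arbitrary CNF disjuncts and recognizes every logical equivalence. The query is a disjunction of CNFs with at most three variables per clause. Third, we prove that the rules, with the same freedom of splitting, are complete for disjunctions of Type-1 queries, which have two variables per clause.

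## 1 INTRODUCTION

Asymmetric weighted first-order model counting (WFOMC) asks for the probability of a fixed sentence when every ground atom is an independent event with its own probability. It is the query evaluation problem of probabilistic databases, and it underlies inference with evidence in statistical relational models. Lifted algorithms solve it by recursion on the sentence, using independence and inclusion/exclusion.

For monotone CNFs these two principles account for all tractability, provided that equivalent terms of the inclusion/exclusion formula are cancelled before recursing (Dalvi and Suciu, 2012). Gribkoff et al. (2014) extended the rules to CNFs with negation. They proved the resulting algorithm, Lift$^{\mathrm R}$, complete for the two-variable fragment of Type-1 queries, and conjectured that it is complete for all CNFs.

A convincing counterexample has to defeat every way of running the algorithm. A query with negation can be written as a disjunction in many ways, and a failure caused by a poor choice would say little about the rules.

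Our first contribution, in Sections 4 and 5, is an explicit tractable query $Q^\star$. Its grounding is a disjoint union of seven linear-size OBDDs.

Our second and main contribution, proved in Section 7, is that no sequence of the rules of Lift$^{\mathrm R}$ evaluates $Q^\star$. The proof finds an equation about four worlds that every successful run preserves and that $Q^\star$ violates. Thus, in the presence of negation, ground knowledge compilation solves a query that these lifted rules cannot.

Our third contribution, proved in the appendix, shows how far completeness does extend. When splits may be chosen freely, it holds for all disjunctions of Type-1 queries. By $Q^\star$, it fails once the disjuncts may use a third variable, unless FP = #P.

## 2 BACKGROUND

A *CNF query* is a conjunction of universally quantified clauses. Our queries have no constants, and their symbols have arity one or two. A disjunction of CNFs is again a CNF, after renaming variables and distributing.

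A *probabilistic database* (PDB) over the domain $[n]$, $n\ge1$, gives each ground atom a rational probability. A *world* is a truth assignment to the ground atoms. $\Pr(Q)$ is the probability that $Q$ holds when the atoms are drawn independently. The query is fixed, and hardness refers to polynomial-time Turing reductions.

A *Type-1* query is a CNF whose atoms have the forms $R_i(x)$, $S_i(x,y)$ and $T_i(y)$, for two fixed variables and three disjoint families of symbols. In a *disjunction of Type-1 queries*, all disjuncts use the same three families. The query $Q_W$ of Gribkoff et al. (2014) is such a disjunction, but is not itself of Type 1.

A *d-DNNF* is a Boolean circuit over literals in which conjuncts share no variables and disjuncts are mutually exclusive (Darwiche and Marquis, 2002). Ordered binary decision diagrams (OBDDs) are a special case. The probability of a d-DNNF is computed in one pass.

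## 3 THE RULES OF Lift$^{\mathrm R}$

Lift$^{\mathrm R}$ has four recursive rules:

- a conjunction of queries with disjoint symbols;
- a disjunction of queries with disjoint symbols;
- inclusion/exclusion with cancellation, on a disjunction obtained from disconnected prime implicates;
- a product over the values of a *separator*, that is, a choice of one variable per clause that occurs in all its atoms, at a position determined by the symbol.

A preprocessing step, *ranking*, may divide a symbol according to the order of its arguments. We now define a more liberal system that covers all runs.

### 3.1 DEFINITIONS

Intermediate queries may contain the comparisons $x=y$, $x<y$ and their negations. A ground instance of a clause is *live* if none of its comparison literals is true. The *type* of a ground atom is its symbol together with the relative order of its arguments. A query *uses* the types that occur in its live instances.

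Two queries are *independent* if they use no common type. A query is *local* if one can designate an argument position for each type so that, in every live instance, all relational atoms have the same element in their designated positions. This element is the *owner* of the instance. The queries true and false are local.

**Definition 3.1.** A *derivation* of $Q$ is a finite tree of CNF queries with root $Q$. Its leaves are local, and each inner node $P$ follows one of three rules.

- **(AND)** $P\equiv D_1\wedge D_2$, with independent children $D_1,D_2$.
- **(OR)** $P\equiv D_1\vee D_2$, with independent children $D_1,D_2$.
- **(IE)** $P\equiv D_1\vee\dots\vee D_h$ for arbitrary CNFs $D_i$. Put $D_s=\bigwedge_{i\in s}D_i$. The nonempty sets $s\subseteq[h]$ are partitioned into groups, within each of which the $D_s$ are equivalent. Every group with $\sum_s(-1)^{|s|+1}\ne0$ supplies a child equivalent to its $D_s$.

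With $h=1$, rule (IE) permits any rewriting into an equivalent CNF.

**Fact 3.2.** *If some run of* Lift$^{\mathrm R}$ *succeeds on $Q$, then $Q$ has a derivation.*

*Proof.* Stop each branch of the recursion at its first separator step. No constant has been introduced before then, and a query with a separator is local. The earlier steps are instances of the three rules. Ranking is also covered, because a ranked symbol is an original symbol restricted to one type, which comparisons can express. ∎

## 4 MAIN RESULTS

We first recall what is known.

**Theorem 4.1** (Dalvi and Suciu, 2012; Gribkoff et al., 2014). *If $Q$ is a monotone CNF or a Type-1 query, and* Lift$^{\mathrm R}$ *fails on $Q$, then computing $\Pr(Q)$ is #P-hard.*

Our query has twelve binary symbols $A_i,B_i,C_i,A'_i,B'_i,C'_i$, for $i=1,2$. Think of the first argument as a row and the second as a column. The background constraint is

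$$\Gamma=\bigwedge_{i=1,2}\big(A_i(x,y)\Rightarrow B_i(x,y)\big)\wedge\big(A'_i(x,y)\Rightarrow B'_i(x,y)\big).$$

There are nine further constraints, where again $i=1,2$:

$$
\begin{aligned}
r_i&=A_i(x,y)\Rightarrow B_i(x,y')\\
r'_i&=A'_i(x,y)\Rightarrow B'_i(x',y)\\
d_i&=\big(B_i(x,y)\Rightarrow C_i(x,y)\big)\wedge\big(B'_i(x,y)\Rightarrow C'_i(x,y)\big)\\
c&=\neg C_1(x,y)\vee\neg C_2(x,y)\vee\neg C'_1(x,y)\vee\neg C'_2(x,y)\\
m&=\neg A_1(x,y)\vee\neg A_2(x,y')\\
m'&=\neg A'_1(x,y)\vee\neg A'_2(x',y).
\end{aligned}
$$

Write $\mathrm{Omit}(\cdots)$ for the conjunction of $\Gamma$ with those of the nine that are *not* listed. Define

$$
\begin{aligned}
E_0&=\mathrm{Omit}(r_1,r_2,d_1,m) & E_3&=\mathrm{Omit}(r'_2,r'_1,d_2,m')\\
E_1&=\mathrm{Omit}(r_2,d_1,r'_2,m,m') & E_4&=\mathrm{Omit}(r'_1,d_2,r_1,m,m')\\
E_2&=\mathrm{Omit}(d_1,r'_2,r'_1,m') & E_5&=\mathrm{Omit}(d_2,r_1,r_2,m)
\end{aligned}
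$$

and $W=\mathrm{Omit}(c)$. The query is

$$Q^\star=W\vee E_0\vee\dots\vee E_5 .$$

It has no constants or comparisons. It is already ranked, since no variable occurs in both argument positions. It is also symmetric under exchanging rows with columns and primed with unprimed symbols.

**Theorem 4.2.**

1. *The grounding of $Q^\star$ over $[n]$ has a d-DNNF of size $O(n^2)$, constructible in polynomial time. Hence $\Pr(Q^\star)$ is computable in PTIME.*
2. *$Q^\star$ has no derivation. Hence no run of* Lift$^{\mathrm R}$ *succeeds on it.*

The conjecture of Gribkoff et al. (2014) would make $\Pr(Q^\star)$ #P-hard, so it implies FP = #P.

The disjuncts of $Q^\star$ differ from Type-1 queries only in having a third variable. That variable is needed.

**Theorem 4.3.** *Let $Q$ be a disjunction of Type-1 queries. Either $Q$ has a derivation without comparisons and $\Pr(Q)$ is computable in PTIME, or computing $\Pr(Q)$ is #P-hard.*

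We prove Theorem 4.2(1) in Section 5, Theorem 4.2(2) in Section 7, and Theorem 4.3 in the appendix. None of the proofs uses Theorem 4.1.

## 5 PROPERTIES OF $Q^\star$

### 5.1 NEGATION EXCLUDES A PATTERN OF VIOLATIONS

Let $K=\mathrm{Omit}(m,m')$.

**Fact 5.1.** $K\Rightarrow m\vee m'$.

*Proof.* Suppose that a model of $K$ violates $m$ in row $x$ and $m'$ in column $y$. By the $r_i$ and $r'_i$, all four $B$-symbols hold at $(x,y)$. By $d_1$ and $d_2$, so do all four $C$-symbols. This contradicts $c$. ∎

### 5.2 SEVEN DISJOINT EVENTS

The following table defines six auxiliary queries $V_j$. Its last column is used in Section 5.3.

| Query | Omitted constraints | Symbols read by rows |
|---|---|---|
| $V_0$ | $r_1,r_2,m$ | none |
| $V_1$ | $r_2,d_1,m$ | $A_1,B_1$ |
| $V_2$ | $d_1,r'_2,m'$ | all but $A'_1,B'_1$ |
| $V_3$ | $r'_2,r'_1,m'$ | all |
| $V_4$ | $r'_1,d_2,m'$ | all but $A'_2,B'_2$ |
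| $V_5$ | $d_2,r_1,m$ | $A_2,B_2$ |
| $W$ | $c$ | the unprimed symbols |

**Lemma 5.2.** *The seven events $W$ and $E_j\wedge\neg V_j$, for $0\le j\le5$, partition the models of $Q^\star$.*

*Proof.* Each event implies $Q^\star$. Arrange $V_0,E_0,V_1,E_1,\dots,V_5,E_5$ around a cycle of length 12. Each of $r_i,r'_i,d_i$ is omitted on an arc of five positions. The constraint $m$ is omitted on the seven positions from $E_4$ to $E_1$, and $m'$ on the seven from $E_1$ to $E_4$. All these arcs begin and end with an $E$.

Take a model of $Q^\star$, and let $Z$ be the set of constraints that it violates. If $Z=\emptyset$, then $W$ and all $V_j$ hold. If $c\in Z$, then no $E_j$ holds. In both cases $W$ is the only one of the seven events that occurs.

Otherwise $W$ fails. The satisfied positions then form the intersection of the arcs of the members of $Z$, and this intersection is nonempty. Two proper arcs of a 12-cycle meet in two pieces only if they cover the cycle and share at least two positions, so only if their lengths add up to at least 14. By Fact 5.1, $Z\ne\{m,m'\}$. Hence $Z$ is a singleton or has a member whose arc has length five. Starting from that arc and intersecting one arc at a time, we obtain a single proper arc that begins with an $E$. Its first position is the unique $E_j$ that holds while its predecessor $V_j$ fails. ∎

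### 5.3 A LINEAR-SIZE CIRCUIT

*Proof of Theorem 4.2(1).* Fix a line of the table, and let $L$ be the set in its last column. Every clause retained by that line's query has one of two forms. Either all its symbols are in $L$ and its atoms share their first argument, or none is in $L$ and its atoms share their second argument.

Read the $L$-atoms row by row, one cell at a time. Then read the other atoms column by column. Whether a row or column violates a retained clause depends only on the set of cell values read in it. It therefore suffices to remember that set, the current cell, and the clauses violated so far. This is a bounded amount of information, so every Boolean combination of the retained clauses has an OBDD of size $O(n^2)$.

This applies to $W$. It also applies to $E_j\wedge\neg V_j$, since every clause of $E_j$ is a clause of $V_j$. By Lemma 5.2, the disjunction of the seven OBDDs is a d-DNNF for $Q^\star$. ∎

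## 6 EXTENSIONS AND LIMITATIONS

### 6.1 THE TERMS THAT DO NOT CANCEL

Treat the nine constraints as free Boolean variables, and assume $\Gamma$. The proof of Lemma 5.2 shows that $W+\sum_j(E_j-V_j)$ agrees with $Q^\star$ except at $Z=\{m,m'\}$, where it equals 2. Multilinear expansions are unique, so inclusion/exclusion on the seven disjuncts gives

$$
\begin{aligned}
\Pr(Q^\star)={}&\Pr(W)+\sum_j\big(\Pr(E_j)-\Pr(V_j)\big)\\
&-\Pr(K)+\Pr(K\wedge m)+\Pr(K\wedge m')-\Pr(K\wedge m\wedge m').
\end{aligned}
$$

The second line is zero by Fact 5.1. However, its four queries are pairwise inequivalent, as the worlds $I_m$ and $I_{m'}$ of Section 7 show, so Lift$^{\mathrm R}$ cancels none of them. The content of Theorem 4.2(2) is that no other choice of splits succeeds either.

### 6.2 SCOPE

The calculation suggests a stronger rule, which cancels every linear identity among the terms. That rule removes the second line. Our result therefore leaves room for a dichotomy for all CNFs, obtained by a stronger algorithm. It also does not cover systems whose intermediate queries are not CNFs, such as the events $E_j\wedge\neg V_j$.

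Theorem 4.3 uses the freedom of Definition 3.1. We do not claim it for a fixed strategy of choosing prime implicates.

## 7 PROOF OF THEOREM 4.2(2)

Suppose that $Q^\star$ has a derivation. We may assume that every child uses only types that its parent uses. Indeed, working down from the root, set the atoms of every other type to false throughout the subtrees below the parent. This can be expressed with comparisons. It preserves equivalences, independence and locality, and it does not affect the parent.

Let $k\ge1$ bound the number of variables in any clause of any leaf.

### 7.1 FOUR TEST WORLDS

A *cell* is a subset of the twelve symbols. A *table* is a nonempty matrix of cells with ordered rows and columns. We view a table as a world whose domain consists of its rows followed by its columns. The symbols true on a pair of elements are:

- on (row, column), those in the table's cell;
- on (row, row), $B_1,B_2,C_1,C_2$;
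- on (column, column), $B'_1,B'_2,C'_1,C'_2$;
- on (column, row), none.

Pairs of the last three sorts take part in no violation of $\Gamma$ or of the nine constraints. So these constraints can be checked on the matrix alone.

A cell is *legal* if it respects $A_i\Rightarrow B_i\Rightarrow C_i$ and $A'_i\Rightarrow B'_i\Rightarrow C'_i$ for $i=1,2$, and contains none of the sets

$$\{A_1,A_2\},\qquad\{A'_1,A'_2\},\qquad e^*=\{C_1,C_2,C'_1,C'_2\}.$$

Each row and column of a test table has a *kind*, which is a subset of $\{1,2\}$ or the symbol $*$. For $\alpha\subseteq\{1,2\}$, let

$$\mathrm{Row}(\alpha)=\{e\text{ legal}: B_i\in e\text{ for }i\in\alpha,\ \ A_i\notin e\text{ for }i\notin\alpha\},$$

and let $\mathrm{Row}(*)=\mathrm{Row}(\emptyset)\cup\{e^*\}$. Define $\mathrm{Col}$ in the same way, with primed symbols. The kinds $\emptyset,\{1\},\{2\}$ are *basic*. Every legal cell lies in $\mathrm{Row}(\alpha)$ for some basic $\alpha$, and in $\mathrm{Col}(\beta)$ for some basic $\beta$.

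The four test tables have the following kinds.

| Table | Row kinds | Column kinds | Violates |
|---|---|---|---|
| $I_0$ | basic | basic | nothing |
| $I_m$ | basic, $\{1,2\}$ | basic | only $m$ |
| $I_{m'}$ | basic | basic, $\{1,2\}$ | only $m'$ |
| $I_c$ | basic, $*$ | basic, $*$ | only $c$ |

Whenever kinds $\alpha,\beta$ meet in one of these tables, $\mathrm{Row}(\alpha)\cap\mathrm{Col}(\beta)$ is nonempty. Reading $*$ as $\emptyset$, it contains $\{B_i,C_i:i\in\alpha\}\cup\{B'_j,C'_j:j\in\beta\}$. Fix a list of length $N=2^{12}$ that enumerates this intersection, with repetitions.

The rows of a test table are the pairs $(s,\alpha)$ with $0\le s<(2k+1)N$, ordered lexicographically. Its columns are the analogous pairs $(t,\beta)$. The cell where they meet is entry $(s+t)\bmod N$ of the list for $\alpha,\beta$. The rows fall into $2k+1$ *blocks* according to $\lfloor s/N\rfloor$, and so do the columns. The construction gives two properties.

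- **(T1)** $I_0$ is an ordered substructure of the other three test worlds.
- **(T2)** Within every block of columns, the set of cells in a row of kind $\alpha$ is exactly $\mathrm{Row}(\alpha)$. The symmetric statement holds for columns.

The violations listed in the table follow from (T2). In particular, all four test worlds satisfy $Q^\star$.

Let $\chi_z(P)$ be 1 if $I_z\models P$, and 0 otherwise. Our invariant is

$$\chi_0(P)=\chi_c(P)+\chi_m(P)+\chi_{m'}(P)-\chi_m(P)\chi_{m'}(P).\tag{1}$$

For $P=Q^\star$ it reads $1=2$. We show that the derivation nevertheless forces it.

### 7.2 LOCAL QUERIES

Fix a local query $P$ with at most $k$ variables per clause. Let $L$ be the set of symbols $S$ whose atoms $S(a,b)$ with $a<b$ have the first position designated.

A row of a table $J$ is *covered* if some test table satisfying $P$ has a row kind $\alpha$ such that every cell of the row agrees on $L$ with a member of $\mathrm{Row}(\alpha)$. Covered columns are defined in the same way, using $\mathrm{Col}$ and agreement outside $L$.

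**Lemma 7.1.** *If every row and column of $J$ is covered, then $J\models P$.*

*Proof.* Take a live ground instance over $J$ of a clause of $P$. If it has no relational atom, take any row as its owner. Suppose that the owner is a row $x$, covered by kind $\alpha$ of a test table $I\models P$. The case of a column is symmetric.

Map $x$ to a row $\hat x$ of kind $\alpha$ in the middle block of $I$. Map the other rows of the instance to rows of $I$ in an order-preserving way; there are at least $k$ rows on each side of $\hat x$. If $y$ is the $j$-th smallest column of the instance, map it to a column $\hat y$ in the $j$-th block such that $I(\hat x,\hat y)$ and $J(x,y)$ agree on $L$. Such a column exists by (T2).

This map preserves the order and the distinction between rows and columns. It therefore preserves comparisons, and all atoms that are not on a (row, column) pair. Since $x$ is the owner, each remaining atom has the form $S(x,y)$ with $S\in L$, and is preserved too. The image of the instance is true in $I$, so the instance is true in $J$. ∎

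**Lemma 7.2.** *If $P\Rightarrow Q^\star$, then $P$ satisfies (1).*

*Proof.* Universal sentences pass to substructures. So if $I_0\not\models P$, both sides of (1) vanish by (T1). Assume that $I_0\models P$.

We first show that one of $I_m,I_{m'},I_c$ satisfies $P$. Their rows and columns of basic kind are covered by $I_0$.

*Case 1: some $A'_i$ is in $L$.* Removing $A'_i$ from a cell of $\mathrm{Col}(\{1,2\})$ gives a cell of $\mathrm{Col}(\{3-i\})$, and changes nothing outside $L$. So all columns of $I_{m'}$ are covered, and $I_{m'}\models P$.

*Case 2: some $A_i$ is not in $L$.* Symmetrically, $I_m\models P$.

*Case 3: $L$ contains some but not all of the four $C$-symbols.* Then $e^*\cap L\in\mathrm{Row}(\emptyset)$ and $e^*\setminus L\in\mathrm{Col}(\emptyset)$. So the rows and columns of kind $*$ are covered, and $I_c\models P$.

Suppose that no case applies. By symmetry, assume that all four $C$-symbols are in $L$. Neither $A'_1$ nor $A'_2$ is in $L$. Consider the table with one row and two columns whose $i$-th cell is $\{A'_i,B'_i,C'_i\}\setminus L$. Its row is covered by kind $\emptyset$ and its $i$-th column by kind $\{i\}$, so it satisfies $P$. But the $i$-th cell contains $A'_i$ and not $C'_i$. The table thus violates $\Gamma$, or else both $d_1$ and $d_2$. No disjunct of $Q^\star$ allows this, a contradiction.

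It remains to show that $I_c$ cannot satisfy $P$ together with $I_m$ or $I_{m'}$. Suppose that it does, and place the two tables on the diagonal of a larger table. Fill each remaining position $(x,y)$ with $(e\cap L)\cup(e'\setminus L)$, where $e$ is an original cell of row $x$ and $e'$ is an original cell of column $y$. Every row and column is covered, so the new table satisfies $P$. It violates $c$ and one of $m,m'$, which again no disjunct of $Q^\star$ allows. ∎

### 7.3 THE RULES PRESERVE THE INVARIANT

**Lemma 7.3.** *Let $P_1,\dots,P_\ell$ be pairwise independent nodes of the derivation, and let $P$ be their conjunction. If $P\Rightarrow Q^\star$, then $P$ satisfies (1).*

*Proof.* We use induction on the total size of the subtrees at these nodes. If all the nodes are leaves, their designated positions concern disjoint sets of types. Then $P$ is local, and Lemma 7.2 applies.

Otherwise let $P_1$ be an inner node, and put $Y=P_2\wedge\dots\wedge P_\ell$. The children of $P_1$ are independent of $P_2,\dots,P_\ell$. If $P_1$ follows (AND), replace it by its children and apply the induction hypothesis.

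If $P_1$ follows (OR) or (IE), then $P\equiv\bigvee_i(Y\wedge D_i)$, and every $Y\wedge D_s$ implies $Q^\star$. By induction, each $Y\wedge D_s$ whose group does not cancel satisfies (1). For (OR), the term $Y\wedge D_1\wedge D_2$ is handled by keeping both children in the list of nodes.

Let $\psi$ be any of the five functions $\chi_0,\chi_c,\chi_m,\chi_{m'}$ and $\chi_m\chi_{m'}$. It takes values in $\{0,1\}$, respects equivalence, and turns conjunctions into products. Hence

$$\sum_{s\ne\emptyset}(-1)^{|s|+1}\psi(Y\wedge D_s)=\max_i\psi(Y\wedge D_i),$$

and the cancelled groups contribute zero to the left side. For the first four functions, the right side is $\psi(P)$. For the fifth, call it $\theta$. Summing (1) over the surviving terms, with their signs, gives

$$\chi_0(P)=\chi_c(P)+\chi_m(P)+\chi_{m'}(P)-\theta.\tag{2}$$

Clearly $\theta\le\chi_m(P)\chi_{m'}(P)$. If the inequality were strict, then $\theta=0$ and $\chi_m(P)=\chi_{m'}(P)=1$. Equation (2) would then give $\chi_0(P)\ge2$, which is impossible. So equality holds, and (2) is (1). ∎

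Applying Lemma 7.3 to the root shows that $Q^\star$ satisfies (1). This contradiction, together with Fact 3.2, proves Theorem 4.2(2). ∎

## 8 RELATED WORK

The closest results are the two completeness theorems in Theorem 4.1. Our construction combines an idea from each. The query $Q_W$, which comes from the work of Dalvi and Suciu (2012), shows that hard terms can cancel. The Tweets example of Gribkoff et al. (2014) shows that resolution can produce a disconnected implicate, as in Fact 5.1. The latter paper also gives a query that escapes its rules in the *symmetric* setting. We know of no earlier counterexample for asymmetric weights. Kenig and Suciu (2021) strengthen the monotone hardness theorem, and Fink and Olteanu (2016) treat negation without repeated symbols.

Earlier comparisons of lifted inference with compilation ask whether compilation can match the lifted rules (Jha and Suciu, 2013). Beame et al. (2014) show that decision-DNNFs cannot. Monet and Olteanu (2018) and Monet (2020) compile tractable queries by combining OBDDs with different variable orders, and Section 5 follows their method. Wilhelm (2026) refutes the conjecture that a union can always be built from its non-cancelling intersections by disjoint unions and subset complements. Theorem 4.2 is a separation in the opposite direction.

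In the appendix, the factorization test for conditioned polynomials and the use of interpolation follow Dalvi and Suciu (2012) and Gribkoff et al. (2014). Extracting one term from a linear combination of counts is in the spirit of Curticapean et al. (2017).

## 9 CONCLUSION

We have given a CNF query with linear-size d-DNNFs on which Lift$^{\mathrm R}$ fails under every choice of splits. With freely chosen splits, the rules are complete for disjunctions of Type-1 queries. With a third variable they are incomplete, unless FP = #P. A complete algorithm for CNFs with negation will need more than independence and the cancellation of equivalent terms within a single inclusion/exclusion step.

## A APPENDIX: PROOF OF THEOREM 4.3

### A.1 DEFINITIONS

In a world over a Type-1 vocabulary, each pair $(x,y)$ has a triple $(a,s,b)$ of 0/1 vectors. The *row color* $a$ records the $R_i(x)$, the vector $s$ records the $S_i(x,y)$, and the *column color* $b$ records the $T_i(y)$.

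A *profile* is a nonempty set of triples in which every row color that occurs is paired with every column color that occurs. The triples of any world form a profile. Whether a world satisfies $Q$ depends only on whether its profile lies in a certain downward-closed family $\mathcal D$. The family ${\downarrow}T$ of profiles contained in $T$ is defined by a Type-1 query, so every downward-closed family is defined by a CNF. We identify families with queries.

By triangularity, there are unique integers $\mu_T$, vanishing outside $\mathcal D$, such that

$$1_{\mathcal D}=\sum_T\mu_T\,1_{\downarrow T}.\tag{3}$$

A profile is a *product* if it is defined by a condition on $(a,s|_L)$ and a condition on $(s|_{\bar L},b)$, for some partition $L,\bar L$ of the binary symbols. In that case ${\downarrow}T$ is a local query. Its probability is a product over rows times a product over columns, and each factor is computed by conditioning on one color.

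Call $\mathcal D$ *safe* if every $T$ with $\mu_T\neq0$ is a product. By (3), safe families are in PTIME. We show that safe families have derivations and that all others are #P-hard.

Restricting a product to subsets of its colors gives a product or the empty set. By (3), it follows that forbidding colors preserves safety.

### A.2 SAFE FAMILIES HAVE DERIVATIONS

We use induction on $|\mathcal D|$. The empty family is the query false. Otherwise, call a profile *full* if its colors are exactly those that occur in members of $\mathcal D$.

For a downward-closed $\mathcal F\subseteq\mathcal D$, let $\mathcal F^-$ consist of its members that are not full. This is the union of the families obtained from $\mathcal F$ by forbidding one color that occurs in $\mathcal D$. Their intersections are obtained by forbidding several colors. By inclusion/exclusion, $\mathcal F^-$ is safe whenever $\mathcal F$ is.

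Let $M_1,\dots,M_h$ be the maximal full profiles in $\mathcal D$. Each has coefficient 1 in (3), so each is a product.

If $h=0$, apply (IE) to the union just described for $\mathcal D=\mathcal D^-$. All terms are safe and smaller than $\mathcal D$.

If $h=1$, apply (IE) to ${\downarrow}M_1\cup\mathcal D^-$. The terms are the leaf ${\downarrow}M_1$ and the smaller safe families $\mathcal D^-$ and $({\downarrow}M_1)^-$.

If $h\ge2$, apply (IE) to the disjuncts ${\downarrow}M_i\cup\mathcal D^-$. The term for $s\subseteq[h]$ is ${\downarrow}T\cup\mathcal D^-$ if $T=\bigcap_{i\in s}M_i$ is a full profile, and it is $\mathcal D^-$ otherwise. Comparing this expansion with (3) on the full profiles shows that the group of $T$ has coefficient $\mu_T$. So every surviving $T$ is a product. Its term has indicator $1_{\downarrow T}+1_{\mathcal D^-}-1_{(\downarrow T)^-}$, and is therefore safe. It is smaller than $\mathcal D$ because $h\ge2$. ∎

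### A.3 UNSAFE FAMILIES ARE HARD

We reduce from counting the independent sets of a bipartite graph $G\subseteq[n]\times[n]$, which is #P-hard (Provan and Ball, 1983). Choose a non-product $T$ with $\mu_T\ne0$ that has as many colors as possible. Let $\mathcal A$ and $\mathcal B$ be its sets of row and column colors.

**Isolating $T$.** Let $\sigma$ be the number of binary symbols. To a PDB on $[n]$, add $|\mathcal A||\mathcal B|2^\sigma$ new elements with deterministic colors, distributed evenly over $\mathcal A$ and over $\mathcal B$. Give probability $1/2$ to every binary atom between an old and a new element.

For any profile $U$ with color sets exactly $\mathcal A,\mathcal B$, we can fix the atoms among the new elements so that they realize $U$. Then

$$\Pr(Q)=\sum_{T'\supseteq U}\mu_{T'}F_{T'},$$

where $F_{T'}$ is the probability that every pair involving an old element has its triple in $T'$. This number does not depend on $U$.

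Group the $T'$ by their restrictions to $\mathcal A,\mathcal B$. As $U$ varies, we obtain a triangular system for the sums over the groups. A profile with more colors than $T$ and a nonzero coefficient is a product, so it cannot restrict to $T$. The sum for $T$ is therefore $\mu_TF_T$, and an oracle for $\Pr(Q)$ computes $F_T$.

For $a\in\mathcal A$ and $b\in\mathcal B$, let $f_{ab}(p)$ be the probability that $(a,s,b)\in T$ when the bits of $s$ have probabilities $p$. This is a multilinear polynomial, positive on the open cube. Up to a known factor,

$$F_T=\sum_{\mathbf a\in\mathcal A^n,\ \mathbf b\in\mathcal B^n}\ \prod_x\lambda_{a_x}u_x^{a_x}\prod_y\lambda'_{b_y}v_y^{b_y}\prod_{x,y}f_{a_xb_y}(p_{xy}).\tag{4}$$

Here $u_x,v_y$ are the vectors of odds of the unary atoms, which can be any positive rationals, and $u^a=\prod_iu_i^{a_i}$. The positive constants $\lambda_a,\lambda'_b$ account for the new elements.

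**Choosing two colors on each side.** Being 0/1 vectors, the members of $\mathcal A$ are the vertices of their convex hull, whose edge graph is connected. The same holds for $\mathcal B$. We claim that there are edges $\{a,\bar a\}$ and $\{b,\bar b\}$ for which

$$\rho=\frac{f_{ab}\,f_{\bar a\bar b}}{f_{a\bar b}\,f_{\bar ab}}$$

is not identically 1. Otherwise, connectivity makes the matrix $(f_{ab})$ of rank one. Unique factorization then gives $f_{ab}=g_ah_b$ for polynomials $g_a,h_b$. By multilinearity, no variable occurs both in some $g_a$ and in some $h_b$. The conditions $g_a(s)\ne0$ and $h_b(s)\ne0$ then exhibit $T$ as a product, a contradiction.

Moreover, $\rho$ is not constant. Each $f_{ab}$ has integer coefficients and takes the value 1 at a 0/1 point, so it is primitive. By Gauss's lemma a constant $\rho$ would be $\pm1$, and positivity would make it 1.

Choose integer vectors $\ell,\ell'$ whose linear functionals are minimized on the two hulls exactly along the chosen edges. Multiply coordinate $i$ of every $u_x$ by $\varepsilon^{\ell_i}$, and coordinate $i$ of every $v_y$ by $\varepsilon^{\ell'_i}$. Now (4) is a Laurent polynomial in $\varepsilon$ with exponents of size $O(n)$, which we can interpolate. The coefficient of the least possible power is the sum (4) restricted to $a_x\in\{a,\bar a\}$ and $b_y\in\{b,\bar b\}$.

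**Counting independent sets.** In the restricted sum, let $X$ be the set of rows of color $\bar a$, and $Y$ the set of columns of color $\bar b$. The factor of a pair $(x,y)$ is

$$f_{ab}\cdot(f_{\bar ab}/f_{ab})^{[x\in X]}\cdot(f_{a\bar b}/f_{ab})^{[y\in Y]}\cdot\rho^{[x\in X][y\in Y]},$$

evaluated at $p_{xy}$. Using a coordinate where $a$ and $\bar a$ differ, choose each $u_x$ to cancel all factors that depend on $[x\in X]$ alone. Choose the $v_y$ in the same way. For any rational points $p_{xy}$ of the open cube, we can thus compute

$$\sum_{X,Y\subseteq[n]}\ \prod_{x\in X,\ y\in Y}\rho(p_{xy}).$$

Use one point on the edges of $G$ and another on its non-edges, and let $\xi,\eta$ be the values of $\rho$ at these points. The sum is a polynomial in $\xi,\eta$ of degree at most $n^2$.

On some fixed rational axis-parallel line through the open cube, $\rho$ is a nonconstant ratio of polynomials of degree at most two. It takes each value at most twice there. We can therefore find $n^2+1$ distinct values of polynomial bit length, and interpolate in $\xi$ and $\eta$. The value at $\xi=0$, $\eta=1$ is the number of independent sets of $G$. ∎
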